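# Optimal Discretization of Carleman Operators and of Their Polar Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a Carleman operator can be discretized by $n$ weighted point samples. The main result is a two-sided estimate, with absolute constants, for the best positive quadrature of an operator-valued function in operator norm. It gives the optimal distribution-free perturbation of the normal equation for each individual kernel. It also shows that deterministic positive rules achieve, uniformly over all solutions, whatever random signed rules achieve for one solution at a time. We then find, for every bound on the singular values, the number of nodes needed to approximate the modulus $|A|$. The answer is governed by the Menshov–Rademacher maximal inequality. For bounded kernels the optimal worst-case error is of order $n^{-1/2}\log\log n$.

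*Keywords:* Carleman operators; Tikhonov regularization; positive quadrature; polar decomposition; orthogonal series.

*Mathematics Subject Classification:* 65J20, 65D32, 47A55, 42C15

## 1. Introduction

Consider an ill-posed equation $Af=g$, where $f$ belongs to a Hilbert space $\mathcal H$ and $A$ is a Carleman operator,
$$(Af)(x)=\langle f,\gamma_x\rangle,\qquad A:\mathcal H\to L^2(X,\rho).$$
Integral equations of the first kind and kernel regression both have this form. A discretization keeps $n$ nodes $x_i$ with weights $a_i$ and produces an equation $Bf=\mathbf y$ in a different data space. De Vito, Rosasco and Caponnetto [1] compare the two equations through
$$\delta_1=\|B^*\mathbf y-A^*g\|,\qquad \delta_2=\|B^*B-A^*A\|,\tag{1.1}$$
and bound these quantities for Riemann sums and for independent random nodes. In [1, Sec. 3.2.1] they also propose to use the polar decomposition, that is, to control
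$$\big\||B|-|A|\big\|,\qquad |A|=(A^*A)^{1/2}.\tag{1.2}$$
This restores the classical convergence condition for noisy operators [2], but they set it aside as hard to evaluate.

It is natural to ask how small (1.1) and (1.2) can be made, and whether stochastic discretization has any advantage over deterministic discretization. We give the following answers.

- For **each individual kernel**, in the worst case over $\rho$, the optimal $\delta_2$ is determined by eigenvalue tails of explicit product kernels (Theorem 4.1).
- In the same sense, a deterministic positive rule with $Cn$ nodes makes $\delta_2$ as small, up to a constant, as any random signed rule with $n$ nodes can make $\delta_1$.
- For **each bound on the singular values**, the number of nodes needed to make (1.2) at most $\eta$ is determined up to absolute constants (Theorem 4.2).

All three rest on Theorem 3.1, which concerns general operator-valued integrands.

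Section 2 turns these questions into quadrature problems. Section 3 states and proves the general estimate. Section 4 applies it to Carleman operators.

## 2. A Quadrature Perspective on Discretization

Hilbert spaces are real and separable. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. The letters $c,C$ denote positive absolute constants whose values may change. We work with the following objects.

- A **Carleman operator** is given by a measure space $(X,\rho)$ and a measurable map $\gamma:X\to\mathcal H$ with $\int\|\gamma_x\|^2d\rho<\infty$. We put $T=A^*A=\int\gamma_x\otimes\gamma_x\,d\rho$.
- A **rule** is a signed measure $\mu=\sum_{i\le n}a_i\delta_{x_i}$. It is **positive** if all $a_i\ge0$. We put $S=\sum_i a_i\gamma_{x_i}\otimes\gamma_{x_i}$.
- The **discrete operator** of a positive rule is $Bf=(\langle f,\gamma_{x_i}\rangle)_i$, with scalar product $\sum_i a_iy_iy_i'$ on the data. Thus $B^*B=S$.

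For exact samples of $g=Af^\dagger$ we have $\delta_1=\|(S-T)f^\dagger\|$ and $\delta_2=\|S-T\|$. We use these formulas for signed rules too.

To see the interest of (1.2), let $\|\mathbf y-Bf^\dagger\|\le\delta_0$. Let $f^\lambda=(T+\lambda)^{-1}A^*g$ and $f^\lambda_{\mathbf y}=(S+\lambda)^{-1}B^*\mathbf y$ be the Tikhonov solutions. Their difference is
$$(S+\lambda)^{-1}B^*(\mathbf y-Bf^\dagger)+\lambda(S+\lambda)^{-1}(S-T)(T+\lambda)^{-1}f^\dagger .$$
Since $S-T=|B|(|B|-|A|)+(|B|-|A|)|A|$, the spectral theorem gives
$$\|f^\lambda_{\mathbf y}-f^\lambda\|\le\frac{\delta_0/2+\big\||B|-|A|\big\|\,\|f^\dagger\|}{\sqrt\lambda}\qquad\text{for all }\lambda>0.\tag{2.1}$$
So (1.2) enters the bound in the same way as noise in the data.

The quantity $\delta_2$ is the quadrature error of $x\mapsto\gamma_x\otimes\gamma_x$. The quantity (1.2) reduces to a quadrature error as follows. Fix $\eta>0$, let $\Lambda=\max(|A|,\eta)$, and set
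$$\Phi(D)=\int_0^\infty e^{-t\Lambda}De^{-t\Lambda}\,dt.\tag{2.2}$$
Then $Y=\Phi(D)$ is the unique solution of $\Lambda Y+Y\Lambda=D$, and $\|Y\|\le\|D\|/(2\eta)$.

**Lemma 2.1.** *For a positive rule let $Y=\Phi(S-T)$. If $\|Y\|\le\eta$, then $\||B|-|A|\|\le4\eta$. If $\||B|-|A|\|\le\eta$, then $\|Y\|\le5\eta$.*

**Proof.** In the first case $\Lambda+Y\ge0$, and $(\Lambda+Y)^2-S=\Lambda^2-T+Y^2$ has norm at most $2\eta^2$. The inequality $\|P^{1/2}-Q^{1/2}\|\le\|P-Q\|^{1/2}$ for positive operators gives $\|\Lambda+Y-|B|\|\le\sqrt2\eta$. The claim follows from $\|\Lambda-|A|\|\le\eta$.

In the second case $E=|B|-\Lambda$ has norm at most $2\eta$, and $Y=E+\Phi(E^2+\Lambda^2-T)$. □

## 3. Error Estimates for Operator-Valued Quadrature

### 3.1. General Setting

Let $X$ be a set and $m\ge1$ an integer. To each $x\in X$ attach a self-adjoint operator $H_x$ on $\mathcal H$ and a nonzero vector $p_x$ in some Hilbert space. We assume that
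$$\dim\big(\operatorname{Im}H_{x_1}+\dots+\operatorname{Im}H_{x_N}\big)\le m+2N\quad\text{for all }N\text{ and }x_1,\dots,x_N.\tag{3.1}$$
Write $H_\nu=\int H_x\,d\nu$ and $P_\nu=\int p_x\otimes p_x\,d\nu$. The admissible measures are
$$\mathcal M=\{\nu\ge0\text{ finitely supported}:\ P_\nu\le I,\ \operatorname{tr}P_\nu\le m\}.$$
For $p\equiv1$ and $m=1$ these are the measures of mass at most one. Other choices of $p$ express a priori spectral bounds.

We compare two optimal errors:
$$e_n=\sup_{\nu\in\mathcal M}\ \inf_{\mu\text{ positive}}\|H_\mu-H_\nu\|,\qquad
e_n^{\rm ran}=\sup_{\nu\in\mathcal M}\ \inf_{\mu\text{ random}}\ \sup_{\|f\|\le1}\big(\mathbb E\|(H_\mu-H_\nu)f\|^2\big)^{1/2}.$$
In both, $\mu$ has at most $n$ nodes, all in the support of $\nu$. In the second, the law of $\mu$ is arbitrary and the weights may have either sign. Clearly $e_n^{\rm ran}\le e_n$.

A *state* is an operator $\Sigma\ge0$ of trace one. Define
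$$v_k=\sup_{\nu\in\mathcal M}\ \sup_{\Sigma}\ \inf_{\dim F\le k}\int\operatorname{dist}\big(H_x\Sigma^{1/2},F\big)\,d\nu(x).\tag{3.2}$$
Here $\Sigma$ runs over states, $F$ runs over subspaces of the Hilbert–Schmidt operators, and the distance is taken in $\|\cdot\|_2$.

### 3.2. Error Estimates

**Theorem 3.1.** *Assume (3.1). For every $n\ge m$,*
$$c\,\frac{v_{16n}}{\sqrt n}\ \le\ e_n^{\rm ran}\ \le\ e_n\ \le\ C\,\frac{v_{\lfloor cn\rfloor}}{\sqrt n}.\tag{3.3}$$
*In particular, $e_{Cn}\le Ce_n^{\rm ran}$ for an absolute integer $C$.*

The subspace $F$ in (3.2) may depend on $\Sigma$, so $v_k$ involves only linear approximation in a Hilbert space. Even so, it controls the operator norm with no logarithmic loss.

An assumption like (3.1) is needed. Take $X=\{1,\dots,2n\}$, $p\equiv1$, and $H_x=\operatorname{diag}(\omega_x)_{\omega\in\{\pm1\}^X}$. Then $v_0\le1$, whereas $e_n\ge1/2$.

We use two published results.

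**(A) Partial colouring** [10]. There is an absolute $\varepsilon\in(0,1)$ with the following property. Let $L\subset\mathbb R^N$ be a subspace of codimension at most $\varepsilon N$. Every closed symmetric convex subset of $L$ whose standard Gaussian measure in $L$ is at least $e^{-\varepsilon N}$ contains a point of $[-1,1]^N$ with at least $\varepsilon N$ coordinates equal to $\pm1$.

**(B) Restricted invertibility** [15]. An orthogonal projection on $\mathbb R^{16n}$ of rank at least $8n$ has a principal submatrix of size $2n$ whose eigenvalues are all at least $1/8$.

We also need a small-ball estimate, which we do not claim as new. Estimates of this type, and their derivation from matrix-weighted Poincaré inequalities, come from the recent solution of the matrix Spencer conjecture; see Akbas and Sra [12] and the references in [13]. The Poincaré inequality below is a form of Cordero-Erausquin's matrix Brascamp–Lieb inequality [14]. We prove the version that we use.

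**Lemma 3.1.** *Let $Z_i$ be symmetric matrices with $\|\sum_iZ_i^2\|<1/4$, and let $g_i$ be independent standard Gaussian variables. Then*
$$\mathbb P\Big[\Big\|\sum_ig_iZ_i\Big\|<1\Big]\ge\exp\Big(-4\operatorname{tr}\sum_iZ_i^2\Big).$$

**Proof.** For $0\le t\le1$ put $W_i=t(Z_i\oplus-Z_i)$ and $Y(g)=I-\sum_i g_iW_i$. On $\Omega=\{Y>0\}$ let
$$R=Y^{-1},\qquad V=|g|^2/2-\log\det Y.$$
The function $V$ is even and strictly convex, and $0<\det Y\le1$ on $\Omega$. Let $G$ be the mean of $R$ under the probability density proportional to $e^{-V}1_\Omega$. As $(\det Y)R$ is uniformly bounded on $\Omega$, the matrix $G$ is finite and continuous in $t$. We claim that
$$I-G^{-1}\le\sum_iW_iGW_i.\tag{3.4}$$

For $s>0$, the domain $\Omega_s=\{V<s\}$ is bounded, smooth, symmetric and convex. For vector-valued functions put $(u,w)=\int_{\Omega_s}\langle Ru,w\rangle e^{-V}$. The formal adjoint of $\partial_i$ is $\partial_i^*=-\partial_i+\partial_iV-W_iR$, and
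$$[\partial_j,\partial_i^*]=\delta_{ij}+\operatorname{tr}(RW_iRW_j)-W_iRW_jR.$$
Let $\mathcal L=\sum_i\partial_i^*\partial_i$, and let $u=(u^a)$ be smooth with zero normal derivative. Integrating by parts twice gives
$$\|\mathcal Lu\|^2=\sum_{i,j}\|\partial_i\partial_ju\|^2+\sum_{i,j}\big([\partial_j,\partial_i^*]\partial_iu,\partial_ju\big)+\int_{\partial\Omega_s}\sum_{a,b}R_{ab}\,\mathrm{II}(\nabla u^a,\nabla u^b)\,e^{-V}.$$
The second fundamental form $\mathrm{II}$ appears on differentiating the boundary condition along the tangent vectors $\nabla u^b$. By convexity the boundary term is nonnegative.

Put $w_i=R^{1/2}\partial_iu$ and $\theta_{abd}=\sum_i(R^{1/2}W_iR^{1/2})_{ab}(w_i)_d$. The integrand of the middle term is $e^{-V}$ times
$$\sum_i|w_i|^2+\sum_{a,b,d}\theta_{abd}^2-\sum_{a,b,d}\theta_{abd}\theta_{adb}\ \ge\ \sum_i|w_i|^2 .$$
Hence $\|\mathcal Lu\|\ge\|\nabla u\|$.

If $\phi$ is smooth and orthogonal to the constants, the Neumann problem $\mathcal Lu=\phi$ has a weak solution by the Lax–Milgram theorem. The solution is smooth up to the boundary, since the principal part of $\mathcal L$ is $-\Delta$. Thus $\|\phi\|^2=(\nabla\phi,\nabla u)\le\|\nabla\phi\|\|\phi\|$.

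Apply this to $\phi=(Y-G_s^{-1})e$, where $e$ is a fixed vector and $G_s$ is the mean of $R$ on $\Omega_s$. This $\phi$ is orthogonal to the constants. Since $Y$ has mean $I$, the inequality $\|\phi\|\le\|\nabla\phi\|$ is (3.4) for $G_s$. Letting $s\to\infty$ proves the claim.

Testing (3.4) on a top eigenvector of $G$ gives $1-1/\|G\|<\|G\|/4$, so $\|G\|\ne2$. Since $G=I$ at $t=0$, we have $\|G\|<2$ for all $t$. Multiplying (3.4) by $G$ and taking traces,
$$\operatorname{tr}(G-I)\le4\operatorname{tr}\sum_iW_i^2=8t^2\operatorname{tr}\sum_iZ_i^2.$$
Finally, let $z(t)=\mathbb E[1_\Omega\det Y]$, with Gaussian expectation. The integrand is Lipschitz in $t$, because $\det Y$ vanishes on $\partial\Omega$. Differentiation gives $(\log z)'=-\operatorname{tr}(G-I)/t$. As $z(0)=1$, we get $\log z(1)\ge-4\operatorname{tr}\sum_i Z_i^2$. The probability in the statement is at least $z(1)$. □

**Proposition 3.1.** *If $n\ge m$ and $k=\lfloor\varepsilon n/8\rfloor$, then $e_n\le Cv_k/\sqrt n$.*

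**Proof.** We may assume that $v_k$ is finite. Fix $v>v_k$. Let $\nu=\sum_{i\le N}a_i\delta_{x_i}\in b\mathcal M$, with $N>n$ and $b\ge1$. We show how to remove a fixed proportion of its nodes. Put
$$G_i=a_iH_{x_i},\qquad Q_i=a_i\big(p_{x_i}\otimes p_{x_i}\oplus\|p_{x_i}\|^2/m\big).$$
Membership in $b\mathcal M$ means that $\sum_i Q_i\le bI$, and it implies $\sum_i\operatorname{tr}Q_i\le2bm$. By (3.1), the $G_i$ act on a space $E$ of dimension at most $3N$. The $Q_i$ act on a space of dimension at most $2N$. For a symmetric $N\times N$ matrix $K$ put $\mathcal V(K)=\sum_{i,j}K_{ij}G_iG_j$. This map preserves the semidefinite order.

*Step 1: one state.* Let $\Sigma$ be a state on $E$. Choose $F$ with $\dim F\le k$ such that the distances $r_i=\operatorname{dist}(G_i\Sigma^{1/2},F)$ have sum at most $bv$. Call $i$ bad if $r_i>8bv/(\varepsilon N)$. There are at most $\varepsilon N/8$ bad indices.

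Consider the vectors $z\in\mathbb R^N$ that vanish at the bad indices and satisfy $\sum_i z_iG_i\Sigma^{1/2}\perp F$. They form a subspace of codimension at most $\varepsilon N/4$. Its orthogonal projection $\Pi$ satisfies
$$\operatorname{tr}\big(\Sigma\,\mathcal V(\Pi)\big)\le\sum_{i\text{ not bad}}r_i^2\le\frac{8b^2v^2}{\varepsilon N}.$$

*Step 2: all states.* Apply the minimax theorem to $\operatorname{tr}(\Sigma\mathcal V(K))$, over the states on $E$ and the matrices with $0\le K\le I$ and $\operatorname{tr}(I-K)\le\varepsilon N/4$. It gives one such $K$ with $\|\mathcal V(K)\|\le8b^2v^2/(\varepsilon N)$.

Take the span of the eigenvectors of $K$ with eigenvalue at least $1/2$. Let $L$ consist of those vectors in this span that vanish wherever $\operatorname{tr}Q_i>4bm/(\varepsilon N)$. Each of the two restrictions costs at most $\varepsilon N/2$ dimensions, and the projection onto $L$ is at most $2K$. For a standard Gaussian vector $z$ in $L$ we obtain
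$$\mathbb E\Big(\sum_i z_iG_i\Big)^2\le\alpha^2I,\quad\mathbb E\Big(\sum_i z_iQ_i\Big)^2\le\beta^2I,\qquad\alpha^2=\frac{16b^2v^2}{\varepsilon N},\quad\beta^2=\frac{4b^2m}{\varepsilon N}.$$
The second bound uses $Q_i^2\le(\operatorname{tr}Q_i)Q_i$.

*Step 3: removing nodes.* The matrix $Z(z)=\sum_iz_i(G_i/\alpha\oplus Q_i/\beta)$ has size at most $5N$, and $\mathbb EZ^2\le I$. With $t=\sqrt{20/\varepsilon}$, Lemma 3.1 gives $\mathbb P[\|Z\|\le t]\ge e^{-\varepsilon N}$. By (A), there is $z\in[-1,1]^N$ with $\|Z(z)\|\le t$ and at least $\varepsilon N$ coordinates equal to $\pm1$. Replacing $z$ by $-z$ if necessary, at least half of these equal $-1$.

The positive measure $\nu'=\sum_i a_i(1+z_i)\delta_{x_i}$ has at most $(1-\varepsilon/2)N$ nodes, and
$$\|H_{\nu'}-H_\nu\|\le Cbv/\sqrt N,\qquad\nu'\in b\big(1+C\sqrt{m/N}\big)\mathcal M.$$
Start with $b=1$ and repeat until at most $n$ nodes remain. The successive values of $N$ decrease geometrically, so $\sum N^{-1/2}\le C/\sqrt n$. Since $m\le n$, the factor $b$ stays bounded by an absolute constant. The errors therefore add up to at most $Cv/\sqrt n$. □

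**Proposition 3.2.** *If $n\ge m$, then $e_n^{\rm ran}\ge v_{16n}/(1120\sqrt n)$.*

**Proof.** Let $N=16n$ and $0<v<v_N$. Choose $\nu\in\mathcal M$ and $\Sigma$ so that $h_x=H_x\Sigma^{1/2}$ satisfies
$$\int\operatorname{dist}(h_x,F)\,d\nu\ge v\qquad\text{whenever }\dim F\le N.\tag{3.5}$$
For $x_1,\dots,x_N\in\operatorname{supp}\nu$ and $a_i\ge0$, let $G$ be the Gram matrix of the vectors $a_ih_{x_i}$, and let $M=\sum_i a_ip_{x_i}\otimes p_{x_i}$. Subject to $M\le I$, maximize
$$\det G\cdot\det(I-M)\cdot\exp\big(-\tfrac Nm\operatorname{tr}M\big).$$
The maximum exists by compactness and is positive by (3.5). In particular, the maximizing points are distinct.

Fix $i$, and let $d_i(x)$ be the distance from $h_x$ to the span of the $h_{x_j}$ with $j\ne i$. Put
$$\ell_i(x)=\big\langle(I-M+a_ip_{x_i}\otimes p_{x_i})^{-1}p_x,p_x\big\rangle,\qquad q(x)=\tfrac Nm\|p_x\|^2.$$
As a function of the $i$th pair $(x,a)$, with $0\le a\le1/\ell_i(x)$, the objective is a positive multiple of
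$$a^2d_i(x)^2\,(1-a\ell_i(x))\,e^{-aq(x)}.\tag{3.6}$$
Stationarity in $a$ gives
$$\frac{a_i\ell_i(x_i)}{1-a_i\ell_i(x_i)}+a_iq(x_i)=2.$$
By the Sherman–Morrison formula, the first term equals $a_i\langle(I-M)^{-1}p_{x_i},p_{x_i}\rangle$. Summing over $i$ yields $\operatorname{tr}(M(I-M)^{-1})\le2N$ and $\operatorname{tr}M\le2m$. Since $P_\nu\le I$,
$$\int(\ell_i+q)\,d\nu\le\operatorname{tr}\big((I-M)^{-1}P_\nu\big)+N\le m+3N\le49n.$$
By (3.5), some $x\in\operatorname{supp}\nu$ satisfies
$$d_i(x)\ge\frac v{49n}\big(\ell_i(x)+q(x)\big).\tag{3.7}$$
Insert this $x$ and $a=1/(2\ell_i(x)+2q(x))$ in (3.6). The last two factors then have product at least $1/2$. By maximality, $a_id_i(x_i)\ge r:=v/(140n)$.

Thus $(G^{-1})_{ii}\le r^{-2}$ for all $i$, and at least $N/2$ eigenvalues of $G$ are at least $r^2/2$. Apply (B) to the corresponding spectral projection. It gives a set $J$ of size $2n$ on which the principal submatrix of $G$ is at least $(r^2/16)I$.

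The measure $\nu_*=\frac12\sum_{i\in J}a_i\delta_{x_i}$ belongs to $\mathcal M$. A signed rule $\mu$ using at most $n$ of its nodes misses at least $n$ of them. Hence
$$\|(H_\mu-H_{\nu_*})\Sigma^{1/2}\|_2^2\ge\frac{r^2}{16}\cdot\frac n4 .$$
The left side is an average of $\|(H_\mu-H_{\nu_*})f\|^2$ over unit eigenvectors $f$ of $\Sigma$. Taking expectations gives $e_n^{\rm ran}\ge r\sqrt n/8$. □

The two propositions prove Theorem 3.1.

#### 3.2.1. Comparison with Results on Sparsification and Sampling

Take $p_x\in\mathbb R^m$ and $H_x=p_x\otimes p_x$. Then $v_0\le\sqrt m$, and (3.3) recovers the theorem of Batson, Spielman and Srivastava [3] up to a constant. Its extensions to stable rank [4] and to sampling recovery [5,6], and the bounds for positive quadrature in [8], depend on the operator through its singular values. Temlyakov [7] estimates $\delta_2$ under entropy or algebra assumptions on the function class. To our knowledge, no matching bounds were available for an arbitrary individual kernel, or for general integrands satisfying (3.1).

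Sparsification by repeated partial colouring is due to Reis and Rothvoss [11]. The minimax step resembles the duality argument in [17], and restricted invertibility is used for discrepancy lower bounds in [16].

## 4. Discretization of Carleman Operators

### 4.1. Deterministic and Stochastic Discretization

Fix a map $\gamma$ with $\|\gamma_x\|\le\kappa$. For a finitely supported probability measure $\rho$ and a state $\Sigma$, let $\mu_j(\rho,\Sigma)$ be the eigenvalues, in decreasing order, of the integral operator on $L^2(\rho)$ with kernel
$$\langle\gamma_x,\gamma_t\rangle\,\langle\Sigma\gamma_x,\gamma_t\rangle.\tag{4.1}$$
The second factor is the covariance of the datum $Af$ when $f$ has covariance $\Sigma$. Put
$$w_k=\sup_{\rho,\Sigma}\Big(\sum_{j>k}\mu_j(\rho,\Sigma)\Big)^{1/2}.$$

Take $H_x=\gamma_x\otimes\gamma_x$, $p\equiv1$ and $m=1$. Then $e_n$ is the best $\delta_2$ that deterministic positive rules can guarantee for all $\rho$. Likewise, $e_n^{\rm ran}$ is the best root mean square $\delta_1$ that random signed rules can guarantee for $\|f^\dagger\|\le1$.

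**Theorem 4.1.** *For every bounded map $\gamma$ and every $n\ge1$,*
$$c\,\frac{w_{16n}}{\sqrt n}\le e_n^{\rm ran}\le e_n\le C\,\frac{w_{\lfloor cn\rfloor}}{\sqrt n}.$$
*For measurable $\gamma$, the upper bound also holds for the infimum of $\delta_2$ under any probability measure on $X$.*

**Proof.** The kernel (4.1) equals $\langle h_x,h_t\rangle$, where $h_x=H_x\Sigma^{1/2}$. Therefore
$$\sum_{j>k}\mu_j(\rho,\Sigma)=\min_{\dim F\le k}\int\operatorname{dist}(h_x,F)^2\,d\rho .$$
This gives $v_k\le w_k$, and hence the upper bound.

In Proposition 3.2, assumption (3.5) was used only to make the maximum positive and to obtain (3.7). Here $\ell_i+q$ is a constant not exceeding $49n$. Both steps therefore need only $\max_{x\in\operatorname{supp}\rho}\operatorname{dist}(h_x,F)\ge v$ for $\dim F\le16n$. This holds for suitable $\rho$ and $\Sigma$ whenever $v<w_{16n}$.

For a general $\rho$, first approximate $T$ by means of an empirical measure, using the law of large numbers. □

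Theorem 3.1 also applies to $H_x=\gamma_x\otimes e+e\otimes\gamma_x$ on $\mathcal H\oplus\mathbb Re$. Then $\|H_\mu-H_\rho\|$ is the worst-case integration error for the functions $\langle f,\gamma_x\rangle$ with $\|f\|\le1$. In [8], positive weights are shown to be as good as signed ones in the worst case over spaces with given singular values. We obtain this for each fixed kernel, in the worst case over measures and with nodes in the support. We make no such claim for a single measure.

#### 4.1.1. Riemann sums and numerical differentiation

Suppose that every $\gamma_x$ lies within distance $r_k$ of one of $k$ vectors $\gamma_{x_i}$. The Riemann sums of [1, Prop. 4.2] give $\delta_2\le2\kappa r_k$. Since $w_k\le2\kappa r_k$, positive rules with $Ck$ nodes achieve $C\kappa r_k/\sqrt k$.

For the differentiation problem of [1, Sec. 4.2.1], $\mathcal H=H^1[0,1]$ and $\partial_x\gamma_x(t)=1+\min\{x,t\}$. Thus $\|\partial_x\gamma_x-\partial_y\gamma_y\|=|x-y|^{1/2}$. Piecewise linear interpolation of $x\mapsto H_x$ gives $w_k\le Ck^{-3/2}$. Hence $\delta_2=O(n^{-2})$ is attainable for every $\rho$, compared with $O(n^{-1})$ in [1].

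### 4.2. Discretization of the Polar Decomposition

For a finite sequence $\mathbf s=(s_l)$, the Menshov–Rademacher norm is
$$\|\mathbf s\|_{MR}=\sup\Big\|\max_r\Big|\sum_{l\le r}s_l\varphi_l\Big|\Big\|_{L^2},$$
where the supremum runs over all orthonormal systems $(\varphi_l)$. This norm governs the almost everywhere convergence of orthogonal series [18,19]. It is monotone in each $|s_l|$, is unchanged by inserting zeros, and lies between $\|\mathbf s\|_{\ell^2}$ and $\|\mathbf s\|_{\ell^1}$. For sequences of length $K$, the Menshov–Rademacher theorem [18] states that
$$\|\mathbf s\|_{MR}\le C\log(1+K)\,\|\mathbf s\|_{\ell^2},\qquad\|(1,\dots,1)\|_{MR}\ge c\sqrt K\log K.\tag{4.2}$$
We use its classical description by triangular truncation (cf. [20]):
$$\|\mathbf s\|_{MR}=\max\Big\{\sum_{l\le r}b_rO_{rl}s_l:\ \|b\|_{\ell^2}\le1,\ \|O\|\le1\Big\},\tag{4.3}$$
where the sum is over pairs $l\le r$. Indeed, the maximum is attained at an orthogonal matrix, whose columns form an orthonormal system. Conversely, split the measure space according to the first $r$ at which the partial sum is largest in modulus. Let $\psi_r$ be the normalized restriction of the $r$th partial sum to its piece, and take $O_{rl}=\langle\psi_r,\varphi_l\rangle$.

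Let $\sigma_1\ge\sigma_2\ge\dots\ge0$ be square summable. Define $N(\sigma,\eta)$ as the least $n$ with the following property: every Carleman operator with singular values $\sigma_j(A)\le\sigma_j$ has a positive rule with at most $n$ nodes and $\||B|-|A|\|\le\eta$.

Group the singular values into shells, letting $l(j)$ be the least integer $l\ge0$ with $\sigma_j\le2^l\eta$. For $k\ge0$ define $\mathbf s^{(k)}$ by
$$s_l^{(k)}=\Big(\sum_{j>k,\ l(j)=l}\sigma_j^2\Big)^{1/2},$$
and put
$$N_*(\sigma,\eta)=\min_{k\ge0}\Big\{k^2+\eta^{-2}\|\mathbf s^{(k)}\|_{MR}^2\Big\}.\tag{4.4}$$

**Theorem 4.2.** *For every $\sigma$ and every $0<\eta\le\sigma_1/2$,*
$$c\,N_*(\sigma,\eta)\le N(\sigma,\eta)\le C\,N_*(\sigma,\eta).$$

The term $k^2$ pays for treating the first $k$ singular directions exactly. The remaining directions are paid for through a maximal function, and their total energy alone does not determine the cost.

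**Corollary 4.1.**

(i) *If $\sigma_j=j^{-\beta}$ with $\beta>1/2$, then $N(\sigma,\eta)\asymp_\beta\eta^{-4/(2\beta+1)}$.*

(ii) *Over all probability measures $\rho$ and all maps with $\|\gamma_x\|\le1$, as $n\to\infty$,*
$$\sup_A\ \inf_{\substack{\text{positive rules}\\ \text{with }n\text{ nodes}}}\big\||B|-|A|\big\|\ \asymp\ \frac{\log\log n}{\sqrt n}.$$

For comparison, [4] together with $\||B|-|A|\|\le\sqrt{\delta_2}$ gives $n^{-1/4}$ in (ii). Aleksandrov and Peller [9] found a sharp double logarithm in the modulus of continuity of $A\mapsto|A|$. Their perturbation is the worst possible, whereas in (ii) it is the best that sampling can produce.

#### 4.2.1. The upper bound

We make two reductions. First, if $\sigma'_j\le\sigma_j$ for all $j$, the shell sequences satisfy $s'_l\le\sum_{r\ge0}2^{1-r}s_{l+r}$. Hence $\|\mathbf s'\|_{MR}\le4\|\mathbf s\|_{MR}$. Second, replacing $\eta$ by $\eta/4$ splits $s_0$ into three entries, which multiplies $\|\mathbf s\|_{MR}$ by at most $4$. It is therefore enough to reach accuracy $4\eta$ when $\sigma_j(A)=\sigma_j$.

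Since $\gamma_x\perp\ker T$ almost everywhere, we may assume that $T$ is injective, with eigenbasis $(e_j)$. We also discard the points where $\gamma_x=0$.

Let $k$ attain (4.4), and put $\mathbf s=\mathbf s^{(k)}$ and $m=\lceil N_*\rceil$. Note that $N_*\ge1$. With $\Lambda$ and $\Phi$ as in (2.2), take
$$H_x=\Phi(\gamma_x\otimes\gamma_x),\qquad p_x=\Lambda^{-1}\gamma_x .$$
Then $P_\rho\le I$ and $\operatorname{tr}P_\rho=\sum_j\min(1,\sigma_j^2/\eta^2)\le m$. The range of $H_x$ lies in the span of $\gamma_x$ and the at most $m$ vectors $e_j$ with $\sigma_j>\eta$. So (3.1) holds.

**Proposition 4.1.** *With these choices, $v_{4m}\le C\eta\sqrt m$.*

**Proof.** Fix $\nu\in\mathcal M$ and a state $\Sigma$. Put $\tau_j=\max(\sigma_j,\eta)$ and $f_j=\Sigma^{1/2}e_j$, so that $\sum_j\|f_j\|^2=1$. Write $p_j$ and $\gamma_j=\tau_jp_j$ for the coordinates of $p_x$ and $\gamma_x$, viewed as functions of $x$. Since $P_\nu\le I$, for bounded scalars $\phi_j$ we have
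$$\int\Big\|\sum_j\phi_jp_jf_j\Big\|^2d\nu\le\sum_j\phi_j^2\|f_j\|^2.\tag{4.5}$$

The matrix of $H_x$ has entries $\gamma_i\gamma_j/(\tau_i+\tau_j)$. Let $F$ consist of the operators $M\Sigma^{1/2}$ with $M$ supported on the leading $2k\times2k$ block. Then $\dim F\le4m$. Delete this block from $H_x$ and multiply by $\Sigma^{1/2}$. The $i$th row of the result is $p_iw(\tau_i)$ if $i\le2k$, and $\gamma_iu(\tau_i)$ if $i>2k$, where
$$w(t)=\sum_{j>2k}\frac{\tau_jt}{\tau_j+t}\,p_jf_j,\qquad u(t)=\sum_j\frac{\tau_j}{\tau_j+t}\,p_jf_j .$$
We bound the integrated Hilbert–Schmidt norm of each group of rows.

*Rows $i\le2k$.* If there is no index beyond $2k$, these rows vanish. Otherwise let $\tau=\tau_{2k+1}$. By (4.5), $\|w(\tau)\|_{L^2(\nu)}\le\tau$ and $\|w'(t)\|_{L^2(\nu)}\le\tau^2/t^2$. Hence $\sup_{t\ge\tau}\|w(t)\|$ has $L^2(\nu)$ norm at most $2\tau$. By the Cauchy–Schwarz inequality, these rows contribute at most $2\tau\sqrt{2k}$. This suffices, because $k\tau^2\le\max(k\eta^2,\|\mathbf s\|_{\ell^2}^2)\le m\eta^2$.

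*Rows $i>2k$.* Define $g_l\ge0$ by $g_l^2=\sum_{i>2k,\,l(i)=l}\gamma_i^2$. Then $\|g_l\|_{L^2(\nu)}\le\tilde s_l$, where $\tilde s_0=\eta\sqrt m$ and $\tilde s_l=s_l$ for $l\ge1$. Moreover, $\|\tilde{\mathbf s}\|_{MR}\le2\eta\sqrt m$. Put
$$\xi_r=\sum_{l(j)=r}p_jf_j,\qquad U_l=\sum_{r\ge l}\xi_r,\qquad I_l=[2^{l-1}\eta,2^l\eta],\qquad R_l=\sup_{t\in I_l}\|u(t)-U_l\|.$$
For $t\in I_l$, the coefficients of $p_jf_j$ in $u(t)-U_l$ and in $tu'(t)$ have modulus at most $2^{1-|l(j)-l|}$. Also,
$$R_l^2\le C\int_{I_l}\big(\|u(t)-U_l\|^2+\|tu'(t)\|^2\big)\frac{dt}t .$$
Thus (4.5) gives $\sum_l\int R_l^2\,d\nu\le C$. Since $\tau_i\in I_{l(i)}$, these rows contribute at most
$$\int\Big(\sum_lg_l^2\|U_l\|^2\Big)^{1/2}d\nu+C\|\tilde{\mathbf s}\|_{\ell^2}.\tag{4.6}$$

Write the integrand as $\sum_l\langle g_l\theta_l,U_l\rangle$, with $\sum_l\|\theta_l(x)\|^2\le1$. Put
$$b_r=\Big(\sum_{l(j)=r}\|f_j\|^2\Big)^{1/2},\qquad\psi_r=\xi_r/b_r,\qquad\varphi_l=g_l\theta_l/\tilde s_l,$$
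with $0/0=0$. Both $(\psi_r)$ and $(\varphi_l)$ are Bessel sequences with bound one in $L^2(\nu;\mathcal H)$. For the first this is (4.5). For the second it follows from the pointwise bound $\|\sum_l\alpha_l\varphi_l\|^2\le\sum_l\alpha_l^2g_l^2/\tilde s_l^2$.

The matrix $O_{rl}=\langle\psi_r,\varphi_l\rangle$ is therefore a contraction. The integral in (4.6) equals $\sum_{l\le r}b_rO_{rl}\tilde s_l$, which is at most $\|\tilde{\mathbf s}\|_{MR}$ by (4.3). □

To conclude, sample from $\rho$ with density proportional to $\|p_x\|^2$ and use importance weights. The law of large numbers gives a finitely supported $\nu$ with $\operatorname{tr}P_\nu=\operatorname{tr}P_\rho$ and $\|P_\nu-P_\rho\|$ arbitrarily small. We may thus take $\nu\in2\mathcal M$ with $\|H_\nu-\Phi(T)\|\le\eta/2$.

By Theorem 3.1 and Proposition 4.1, some positive rule $\mu$ with at most $Cm$ nodes satisfies $\|H_\mu-H_\nu\|\le\eta/2$. Lemma 2.1 then gives accuracy $4\eta$. This proves the upper bound in Theorem 4.2.

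#### 4.2.2. The lower bound

The next construction couples the shells through an extremal matrix in (4.3). Within each shell it uses the fact that a sparse graph approximates a complete graph poorly, as in the lower bound of [3].

**Proposition 4.2.** *Let $n\ge1$ and $D=\lceil\sqrt{18n}\rceil$. Let $t_1,\dots,t_K$ satisfy $t_1\ge2\eta$ and $t_{l+1}\ge2t_l$. Let $d_l\ge D$ be integers, and put $s_l=t_l\sqrt{d_l}$. There is a Carleman operator with singular values $t_l$, of multiplicities $d_l+D-1$, with the following property. If a positive rule with at most $n$ nodes has $\||B|-|A|\|\le\eta$, then*
$$\|\mathbf s\|_{MR}\le200\,\eta\sqrt n .$$

**Proof.** We first choose an orthogonal $K\times K$ matrix $O$ and a unit vector $b$ such that
$$\sum_l\beta_ls_l\ge\tfrac17\|\mathbf s\|_{MR},\qquad\text{where}\quad\beta_l=\sum_rb_rO_{rl}\frac{t_r}{t_r+t_l}.\tag{4.7}$$
We have $|t_r/(t_r+t_l)-1_{l\le r}|\le2^{-|r-l|}$. So an extremal pair in (4.3) makes the sum at least $\|\mathbf s\|_{MR}-3\|\mathbf s\|_{\ell^2}$. The pair $O=I$, $b=\mathbf s/\|\mathbf s\|_{\ell^2}$ makes it equal to $\|\mathbf s\|_{\ell^2}/2$. One of these two pairs satisfies (4.7).

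Let $\Pi$ be the orthogonal projection of $\mathbb R^D$ onto the space $E$ of vectors with zero sum. Take
$$\mathcal H=\bigoplus_{r\le K}E_r\oplus\bigoplus_{l\le K}F_l,\qquad E_r=E,\quad F_l=\mathbb R^{d_l}.$$
The points of $X$ are the triples $(l,i,j)$ with $l\le K$, $i\le D$ and $j\le d_l$. Such a point has mass $t_l^2/D$. Its vector $\gamma$ has component $e_j$ in $F_l$, zero in the other $F$-spaces, and
$$\frac{t_r\sqrt D\,O_{rl}}{s_l}\,\Pi e_i\quad\text{in each }E_r.$$
Since $OO^*=I$ and $\sum_i\Pi e_i=0$, the operator $T$ equals $t_l^2I$ on $E_l\oplus F_l$. In particular, $\Lambda=|A|$.

A positive rule consists of nonnegative $D\times d_l$ matrices $W_l$ with $n_l$ nonzero entries, where $\sum_l n_l\le n$. Suppose that $\||B|-|A|\|\le\eta$. The $j$th column sum of $W_l$ is $\||B|e_j\|^2$, with $e_j\in F_l$, so it lies in $[t_l^2/4,\,9t_l^2/4]$. Let $\omega_l\ge s_l^2/4$ be the sum of all entries of $W_l$. Each column sum is at most $9\omega_l/d_l$, and therefore
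$$\|\Pi W_l\|_2^2\ge\frac{\omega_l^2}{n_l}-\frac{9\omega_l^2}{Dd_l}\ge\frac{\omega_l^2}{2n_l}\ge\frac{s_l^4}{32n_l}.\tag{4.8}$$

The block of $Y=\Phi(S-T)$ from $F_l$ to $E_r$ is
$$\frac{t_r}{t_r+t_l}\,O_{rl}\,\frac{\sqrt D}{s_l}\,\Pi W_l.$$
Apply $Y$ to the unit vector $(b_r\theta)_r\in\bigoplus_r E_r$, and average the squared norm over $\theta$ in an orthonormal basis of $E$. By Lemma 2.1, (4.8) and the Cauchy–Schwarz inequality,
$$25\eta^2\ge\|Y\|^2\ge\sum_l\frac{\beta_l^2}{s_l^2}\|\Pi W_l\|_2^2\ge\sum_l\frac{\beta_l^2s_l^2}{32n_l}\ge\frac{(\sum_l\beta_ls_l)^2}{32n}.$$
The claim follows from (4.7). □

Now let $n=N(\sigma,\eta)$, which is at least one. Put $D=\lceil\sqrt{18n}\rceil$, $k=2D$ and $\mathbf s=\mathbf s^{(k)}$. Since $k^2\le Cn$, it remains to show that $\|\mathbf s\|_{MR}\le C\eta\sqrt n$. We split the shells into three groups.

*Shells $l\le1$.* Let $J$ be any finite set of indices $j\ge2$ with $0<\sigma_j\le2\eta$. Give $\{\pm1\}^J$ the uniform probability, and take $\gamma_x=\sigma_1e_1+\sum_{j\in J}\sigma_jx_je_j$. Consider a rule with at most $n$ nodes and accuracy $\eta$. Testing on $e_1$ gives $\sum_i a_i\ge1/4$, so some $a_i\ge1/(4n)$. Testing on the unit vector along $\gamma_{x_i}-\sigma_1e_1$ gives $a_i\sum_{j\in J}\sigma_j^2\le9\eta^2$. Hence $s_0^2+s_1^2\le36n\eta^2$.

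*Shells $l\ge2$ containing $N_l\ge2D$ indices $j>k$.* Apply Proposition 4.2 to these shells, with levels $t_l=2^{l-1}\eta$ and $d_l=N_l-D$. The resulting singular values are dominated by $\sigma$, and $s_l^2\le8d_lt_l^2$. So this part of $\mathbf s$ has norm at most $C\eta\sqrt n$.

*The remaining nonempty shells.* If there are any, then $\sigma_{k+1}>2\eta$. By geometric summation, their entries $s_l$ add up to at most $4\sqrt{2D}\,\sigma_{k+1}$. Apply Proposition 4.2 with $K=1$, $t_1=\sigma_{k+1}$ and $d_1=D$. The resulting $2D-1$ singular values are dominated by $\sigma$, so $\sqrt D\,\sigma_{k+1}\le200\eta\sqrt n$.

The triangle inequality completes the proof of Theorem 4.2. □

**Proof of Corollary 4.1.** (i) The entries of $\mathbf s^{(k)}$ are dominated by a geometric sequence, apart from $s_0$. Both their $\ell^1$ norm and their $\ell^2$ norm are of order $(k+1)^{1/2-\beta}$. Minimizing $k^2+\eta^{-2}(k+1)^{1-2\beta}$ gives the claim.

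(ii) Replacing $(\gamma,\rho)$ by $(\gamma/\sqrt h,h\rho)$, with $h>0$, changes neither $T$ nor the available operators $S$. Taking $h$ proportional to $\|\gamma_x\|^2$ shows that the class in (ii) is equivalent to the class $\sum_j\sigma_j^2\le1$. In this class there are at most $2+\log_2(1/\eta)$ shells. By (4.2), with $k=0$,
$$N_*\le C\eta^{-2}(\log\log\eta^{-1})^2$$
for small $\eta$.

For the reverse bound, let $K=\lfloor\frac14\log_2(1/\eta)\rfloor$. For $1\le l\le K$, let $\sigma$ take the value $2^l\eta$ with multiplicity $\lfloor4^{-l}\eta^{-2}/K\rfloor$. For small $\eta$, each multiplicity exceeds $2\eta^{-5/4}$. Thus, for each $k$, either $k^2\ge\eta^{-5/2}$ or all $K$ shells satisfy $s_l^{(k)}\ge1/(2\sqrt K)$. By (4.2), $N_*\ge c\eta^{-2}\log^2K$. Theorem 4.2 now gives (ii) on solving for $\eta$. □

## References

[1] E. De Vito, L. Rosasco, and A. Caponnetto. Discretization error analysis for Tikhonov regularization. *Anal. Appl.*, 4, 2006.

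[2] A. N. Tikhonov, A. V. Goncharsky, V. V. Stepanov, and A. G. Yagola. *Numerical methods for the solution of ill-posed problems*. Kluwer, 1995.

[3] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41, 2012.

[4] M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. *Proc. ICALP*, 2016.

[5] M. Dolbeault, D. Krieg, and M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. *Appl. Comput. Harmon. Anal.*, 63, 2023.

[6] A. Chkifa, M. Dolbeault, D. Krieg, and M. Ullrich. Constructive discretization and approximation in reproducing kernel Hilbert spaces. arXiv:2602.18719.

[7] V. N. Temlyakov. Sampling discretization error of integral norms for function classes. *J. Complexity*, 54, 2019.

[8] S. Neumayer, M. Schäfer, and T. Ullrich. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.

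[9] A. B. Aleksandrov and V. V. Peller. Estimates of operator moduli of continuity. *J. Funct. Anal.*, 261, 2011.

[10] T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM J. Comput.*, 46, 2017.

[11] V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *Proc. SODA*, 2020.

[12] E. Akbas and S. Sra. Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785.

[13] N. Bansal. A simple walk for matrix Spencer. arXiv:2612.50742.

[14] D. Cordero-Erausquin. On matrix-valued log-concavity and related Prékopa and Brascamp–Lieb inequalities. *Adv. Math.*, 351, 2019.

[15] D. A. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel J. Math.*, 190, 2012.

[16] A. Nikolov and K. Talwar. Approximating hereditary discrepancy via small width ellipsoids. *Proc. SODA*, 2015.

[17] J. Matoušek. The determinant bound for discrepancy is almost tight. *Proc. Amer. Math. Soc.*, 141, 2013.

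[18] B. S. Kashin and A. A. Saakyan. *Orthogonal series*. American Mathematical Society, 1989.

[19] A. Paszkiewicz. A complete characterization of coefficients of a.e. convergent orthogonal series and majorizing measures. *Invent. Math.*, 180, 2010.

[20] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 34, 1970.
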